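# The Number of Targets that a Linear Poisson Neuron can Learn with Spike Timing Dependent Plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Legenstein and Maass gave a criterion that decides whether a teacher-clamped linear Poisson neuron learns a given binary weight vector, on average, by spike timing dependent plasticity (STDP). We ask how many of the $2^n$ vectors meet it. Suppose that the $n$ Poisson inputs share at most a fraction $c$ of their variance, with arbitrary spatial and temporal structure. For $c=o(1/\sqrt{\ln n})$, the logarithm of this number is given by a maximum entropy formula, up to $o(n)$ and an arbitrarily small change of a margin. If the correlations favor no synapse a priori and $c$ is below a small constant times $1/\sqrt{\ln n}$, then $2^{n-o(n)}$ vectors are learnable, and almost every vector becomes learnable after $o(n)$ entries are changed. For every response kernel with a synaptic delay this scale is optimal. Above a large constant times $1/\sqrt{\ln n}$, there are inputs that favor no synapse but allow only nearly constant vectors to be learned exactly.

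## 1 Introduction

In STDP with soft bounds, a pair of spikes with time difference $\Delta t=t^{post}-t^{pre}$ changes a weight $w\in[0,1]$ by

$$\Delta w=\begin{cases}W_+(1-w)^\mu e^{-\Delta t/\tau}, & \Delta t>0,\\ -W_-\,w^\mu e^{\Delta t/\tau}, & \Delta t\le 0.\end{cases}\tag{1}$$

Legenstein and Maass [1] (see also [2]) characterized the targets $\mathbf w\in\{0,1\}^n$ that a linear Poisson neuron learns from a teacher by this rule, on average and for $\mu\to0$. Their result is a counterpart of the Perceptron Convergence Theorem. Perceptron theory also has a counting theorem, due to Cover [3]. We know of no counting theorem for the criterion of [1], where the only count for correlated inputs is the observation that 65% of the targets in one experiment satisfied it.

In section 2 we derive a formula for the number of learnable targets. It applies when the shared fraction $c$ of the input variance is small compared with $1/\sqrt{\ln n}$. In section 3 we show that for kernels with a delay this range cannot be enlarged beyond a constant factor.

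The closest earlier results come from other fields. Fixed points of threshold networks have been counted for random couplings [4, 5], whereas our correlations are arbitrary. A learnable target can also be read as a pure approximate equilibrium of a game in which each player has influence $O(c)$ on each other player. Azrieli and Shmaya [6] obtain such equilibria by independent rounding for influences up to order $1/\sqrt{n\ln n}$, and show that general games may have none at order $1/\sqrt n$. We get far past this barrier because covariances of spike trains have a small factorization norm, so that rounding methods from discrepancy theory apply [7, 8]. Discrepancy was connected with equilibria in [6, 9].

## 2 An analytical formula for the number of learnable targets

We use the model of [1]. The inputs $S_1,\dots,S_n$, $n\ge2$, are jointly stationary, and each is a Poisson process of rate $r$. The response kernel $\epsilon\ge0$ is causal and has integral 1. We also assume that it is square integrable. All constants, including those in $O(\cdot)$, depend only on $r,\tau,\epsilon$.

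With $C^0_{ij}(s)=\langle S_i(t)S_j(t+s)\rangle/r^2-1$, the window correlation matrices $C^\pm$ have the positive entries

$$c^\pm_{ij}=1+\frac1\tau\int_0^\infty ds\,e^{-s/\tau}\int_0^\infty ds'\,\epsilon(s')\,C^0_{ij}(\pm s-s').\tag{2}$$

Put $\lambda=W_-/W_+$. By Theorem 2.1 of [1] and its proof, a teacher with target $\mathbf w$ drives synapse $i$ to 1 if $((C^+-\lambda C^-)\mathbf w)_i>0$, and to 0 if this quantity is negative. The target is *learnable* exactly when some $\lambda>0$ gives the correct sign at every synapse.

Let $a=\frac1{r\tau}\int_0^\infty e^{-s/\tau}\epsilon(s)\,ds$ and let $J$ be the all-ones matrix. Since $c^+_{ii}=1+a$ and $c^-_{ii}=1$, we can write

$$C^+=J+a(I+K^+),\qquad C^-=J+aK^-,$$

where $K^\pm$ have zero diagonal. Then $C^+-\lambda C^-=a(I+D_\lambda)$ with

$$D_\lambda=K^+-\lambda K^--\frac{\lambda-1}{a}J .$$

Hence $\mathbf w$ is learnable if and only if, for some $\lambda>0$,

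$$(D_\lambda\mathbf w)_i>-1\ \text{ when } w_i=1,\qquad (D_\lambda\mathbf w)_i<0\ \text{ when } w_i=0.\tag{3}$$

Let $N$ be the number of learnable targets. The all-ones vector $\mathbf 1$ is always learnable, so $N\ge1$.

**Definition 2.1** *The inputs have correlation level $c\in(0,1]$ if for all $f_1,\dots,f_n\in L^1\cap L^2$*

$$\operatorname{Var}\Big(\sum_i\int f_iS_i\Big)\ge(1-c)\,r\sum_i\int f_i^2 .$$

*They are unbiased if $\sum_kc^+_{ik}\big/\sum_kc^-_{ik}$ does not depend on $i$.*

The first condition is what we mean by sharing at most a fraction $c$ of the variance. It holds whenever each input contains an independent private Poisson train of rate $(1-c)r$, however the remaining spikes are correlated. It also holds for the correlated groups of [1], with $c$ the largest correlation coefficient. Level $c$ implies every larger level, so the assumption $c\ge n^{-1/2}$ below excludes no inputs.

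The second condition says that a teacher who uses all inputs equally favors no synapse. It holds, for example, for translation invariant inputs on a ring or torus.

We now relax (3), thinking of $p_i$ as the probability that a target uses synapse $i$. Let $h$ be the binary entropy in bits, and let $H(\mathbf p)=\sum_ih(p_i)$.

**Definition 2.2** *A pair $(\mathbf p,\lambda)\in[0,1]^n\times(0,\infty)$ has margin $\eta\in[-\frac12,\frac12]$ if*

$$(D_\lambda\mathbf p)_i\ge-1+\eta\ \text{ when } p_i>0,\qquad (D_\lambda\mathbf p)_i\le-\eta\ \text{ when } p_i<1 .$$

*We write $\Sigma(\eta)$ for the supremum of $H(\mathbf p)$ over these pairs.*

The pair $(\mathbf 1,\lambda)$ qualifies for small $\lambda$, so $\Sigma(\eta)\ge0$.

**Theorem 2.1** *There is a constant $\alpha>0$ such that the following holds. If $0<\eta\le\frac12$ and the inputs have correlation level $c$ with $n^{-1/2}\le c\le\alpha\eta/\sqrt{\ln n}$, then*

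$$\Sigma(\eta)-O\big((c/\eta)^{1/3}n\big)\;\le\;\log_2N\;\le\;\Sigma(-\eta)+O\big((c/\eta)^{1/3}n\big).$$

The proof rests on three lemmas about the factorization norm $\gamma_2(A)$. This is the least value of $\max_i\|u_i\|\cdot\max_j\|v_j\|$ over all representations $A_{ij}=\langle u_i,v_j\rangle$ in a Euclidean space. It is a norm, it bounds every $|A_{ij}|$, and $\gamma_2(I)=\gamma_2(J)=1$.

**Lemma 2.1** *There is a constant $\kappa\ge1$ such that inputs of level $c$ satisfy $\gamma_2(K^\pm)\le\kappa c$. If $a\kappa c\le\frac18$ and $\Lambda=[1-4a\kappa c,\,1+4a\kappa c]$, then:*

*(a) $\gamma_2(D_\lambda)\le7\kappa c$ for $\lambda\in\Lambda$.*

*(b) If $(\mathbf p,\lambda)$ has margin 0, $\mathbf p\ne\mathbf 1$ and $\|\mathbf p\|_1\ge1/c$, then $\lambda\in\Lambda$.*

**Proof:** By Definition 2.1, the bilinear form

$$Q(f,g)=\operatorname{Cov}\Big(\sum_i\int f_iS_i,\ \sum_i\int g_iS_i\Big)-(1-c)r\sum_i\int f_ig_i$$

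is positive semidefinite. Let $u_i^\pm$ be the tuple whose only nonzero component is $e^{-|t|/\tau}1_{\{\pm t<0\}}$, in position $i$. Let $v_j$ be the tuple whose only nonzero component is $\epsilon(-t)$, in position $j$. Each input is Poisson, so

$$Q(u_i^\pm,u_i^\pm)=cr\tau/2,\qquad Q(v_j,v_j)=cr\|\epsilon\|_2^2 .$$

Eq. 2 gives $Q(u_i^+,v_j)=ar^2\tau(K^++cI)_{ij}$ and $Q(u_i^-,v_j)=ar^2\tau K^-_{ij}$. The first claim follows with $\kappa=1+\sqrt{\tau/2}\,\|\epsilon\|_2/(ar\tau)$. Part (a) is the triangle inequality.

For (b), the entries of $K^+-\lambda K^-$ are at most $(1+\lambda)\kappa c$ in absolute value. The margin conditions at one index with $p_i>0$ and one with $p_j<1$ therefore give

$$|\lambda-1|/a\le(1+\lambda)\kappa c+1/\|\mathbf p\|_1\le(2+\lambda)\kappa c .$$

This implies first $\lambda<2$, and then $\lambda\in\Lambda$. ∎

**Lemma 2.2** *There is an absolute constant $\rho_0>0$ with the following property. If an $n\times n$ matrix satisfies $\gamma_2(A)\le\rho$ with $0<\rho\le\rho_0$, then $\{0,1\}^n$ can be divided into $\exp(O(\rho^{4/5}n))$ cells so that $\|A(\mathbf x-\mathbf y)\|_\infty\le\frac12$ within each cell.*

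**Proof:** We adapt the Gaussian packing proof of the dual Sudakov inequality [10]. Write $A_{ij}=\langle u_i,v_j\rangle$ with $\|u_i\|\le\rho$ and $\|v_j\|\le1$, and let $V$ have columns $v_j$. Put $\nu=\rho^{4/5}$ and $B=\{\mathbf x\in\mathbb R^n:\|A\mathbf x\|_\infty\le\frac18\}$. Let $P_0$ and $P_1$ be the centered Gaussian laws with inverse covariances $\nu I$ and $\nu I+\nu^2V^TV$.

Under $P_1$ the covariance of $V\mathbf x$ is at most $\nu^{-2}I$. So $(A\mathbf x)_i$ has variance at most $\rho^2/\nu^2=\sqrt\nu$ and fourth moment at most $3\nu$. Šidák's inequality [11] states that $P(\max_i|Z_i|\le t)\ge\prod_iP(|Z_i|\le t)$ for centered jointly Gaussian $Z_i$. For small $\rho_0$ it yields

$$P_1(B)\ge(1-3\cdot8^4\nu)^n=e^{-O(\nu n)}.$$

Since $dP_1/dP_0\le\det(I+\nu V^TV)^{1/2}\le e^{\nu n/2}$, also $P_0(B)\ge e^{-O(\nu n)}$. By the symmetry of $B$, every $\mathbf y\in\{0,1\}^n$ satisfies

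$$P_0(\mathbf y+B)=e^{-\nu\|\mathbf y\|^2/2}\int_B\cosh(\nu\langle\mathbf y,\mathbf x\rangle)\,dP_0(\mathbf x)\ge e^{-O(\nu n)} .$$

A maximal family of such $\mathbf y$ with disjoint translates $\mathbf y+B$ thus has $e^{O(\nu n)}$ members. By maximality, each $\mathbf x\in\{0,1\}^n$ has $\|A(\mathbf x-\mathbf y)\|_\infty\le\frac14$ for some member $\mathbf y$. Assigning $\mathbf x$ to such a member defines the cells. ∎

The next lemma rounds a fractional vector while keeping almost all of its entropy. Other roundings of low discrepancy with entropy guarantees appear in [12, 13, 14].

**Lemma 2.3** *Let $A$ and $\rho$ be as in Lemma 2.2, and let $\boldsymbol\xi\in\{0,1\}^n$ have independent coordinates with mean $\mathbf p$. There is a random $\mathbf w\in\{0,1\}^n$, jointly distributed with $\boldsymbol\xi$, such that:*

*(a) always $w_i=p_i$ when $p_i\in\{0,1\}$;*

*(b) always $|(A(\mathbf w-\mathbf p))_i|<1$ for all but at most $4ne^{-1/(160\rho^2)}$ indices $i$;*

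*(c) $E\|\mathbf w-\boldsymbol\xi\|_1=O(\rho^{2/5}n)$, and the entropy of $\mathbf w$ is at least $H(\mathbf p)-O(\rho^{1/3}n)$.*

**Proof:** Let $F_k$ be the cells of Lemma 2.2 with $\pi_k=P(\boldsymbol\xi\in F_k)>0$. By Marton's transport inequality [15], $\boldsymbol\xi$ can be coupled with a vector $\boldsymbol\xi^k$, distributed as $\boldsymbol\xi$ conditioned on $F_k$, so that

$$E\|\boldsymbol\xi^k-\boldsymbol\xi\|_1\le\sqrt{\tfrac n2\ln(1/\pi_k)} .$$

Draw the $\boldsymbol\xi^k$ independently given $\boldsymbol\xi$, and put $\mathbf x=\sum_k\pi_k\boldsymbol\xi^k$. By concavity of the square root and the bound on the number of cells,

$$E\|\mathbf x-\boldsymbol\xi\|_1\le\Big(\frac n2\sum_k\pi_k\ln\frac1{\pi_k}\Big)^{1/2}=O(\rho^{2/5}n).$$

We have $\mathbf p=\sum_k\pi_kE\boldsymbol\xi^k$, and $E\boldsymbol\xi^k$ lies in the convex hull of $F_k$. Hence always $\|A(\mathbf x-\mathbf p)\|_\infty\le\frac12$. Also $x_i=p_i$ when $p_i\in\{0,1\}$.

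We round $\mathbf x$ by the Gram–Schmidt walk [7, Theorem 1.3]. For any $\mathbf x\in[0,1]^n$ and vectors $b_j$ of norm at most 1, it gives a random $\mathbf w\in\{0,1\}^n$ with

$$E\exp\Big\langle\theta,\,2\sum_j(w_j-x_j)b_j\Big\rangle\le e^{20\|\theta\|^2}\quad\text{for all }\theta .$$

Take $b_j=(v_j,e_j)/\sqrt2$, with $u_i,v_j$ as in Lemma 2.2 and $e_j$ the standard basis of $\mathbb R^n$. We now work conditionally on $(\mathbf x,\boldsymbol\xi)$. Letting $\theta\to0$ shows that $E\mathbf w=\mathbf x$. This gives (a), and also $E\|\mathbf w-\boldsymbol\xi\|_1=\|\mathbf x-\boldsymbol\xi\|_1$ because $\boldsymbol\xi$ is binary.

The choice $\theta=(tu_i,0)/\sqrt2$ gives $E\exp(t(A(\mathbf w-\mathbf x))_i)\le e^{10t^2\rho^2}$, and so

$$P\big(|(A(\mathbf w-\mathbf x))_i|\ge\tfrac12\big)\le2e^{-1/(160\rho^2)} .$$

By Markov's inequality, the event in (b) has probability at least $\frac12$. We condition on it, separately for each $(\mathbf x,\boldsymbol\xi)$. This preserves the law of $\boldsymbol\xi$ and at most doubles the expected distance.

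Finally, the entropy of $\boldsymbol\xi$ given $\mathbf w$ is at most

$$\sum_ih\big(P(\xi_i\ne w_i)\big)\le n\,h\big(E\|\mathbf w-\boldsymbol\xi\|_1/n\big)=O(\rho^{1/3}n).$$

Since $\boldsymbol\xi$ has entropy $H(\mathbf p)$, (c) follows. ∎

**Proof of Theorem 2.1:** Put $\rho=7\kappa c/\eta$. For small $\alpha$ we have $a\kappa c\le\frac18$, $\rho\le\min\{\rho_0,\frac15\}$ and $4ne^{-1/(160\rho^2)}<1$. Note that $1/c\le cn$.

*Lower bound.* Let $(\mathbf p,\lambda)$ have margin $\eta$. If $\mathbf p=\mathbf 1$ or $\|\mathbf p\|_1<1/c$, then $H(\mathbf p)\le nh(c)$, which is within the error term. Otherwise Lemma 2.1 lets us apply Lemma 2.3 to $A=D_\lambda/\eta$.

Every resulting $\mathbf w$ satisfies $\|D_\lambda(\mathbf w-\mathbf p)\|_\infty<\eta$. Moreover $w_i=1$ implies $p_i>0$, and $w_i=0$ implies $p_i<1$. So $\mathbf w$ satisfies (3), and its entropy is a lower bound for $\log_2N$.

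*Upper bound.* We use the covering method of nonlinear large deviations [16, 17]. At most $2^{nh(c)}+1$ targets have $\|\mathbf w\|_1<1/c$ or equal $\mathbf 1$. By Lemma 2.1, every other learnable target satisfies (3) with some $\lambda\in\Lambda$.

Round this $\lambda$ to a point $\lambda'$ of a grid in $\Lambda$ with spacing $a\eta/(4n)$. The grid has at most $n+1$ points. Since $D_\lambda-D_{\lambda'}=(\lambda'-\lambda)C^-/a$ and the entries of $C^-$ are at most 2, rounding changes each coordinate of $D_\lambda\mathbf w$ by at most $\eta/2$.

Sort these targets by $\lambda'$ and by their cell in Lemma 2.2 for $A=D_{\lambda'}/\eta$. Let $F$ be one class and let $\mathbf p$ be its average. Each $\mathbf w\in F$, with its own $\lambda$, satisfies $\|D_{\lambda'}\mathbf p-D_\lambda\mathbf w\|_\infty\le\eta$. If $p_i>0$, some member has $w_i=1$, and if $p_i<1$, some member has $w_i=0$. Thus $(\mathbf p,\lambda')$ has margin $-\eta$. Subadditivity of entropy gives $\log_2|F|\le H(\mathbf p)\le\Sigma(-\eta)$. Altogether

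$$N\le2^{nh(c)}+1+(n+1)\,e^{O(\rho^{4/5}n)}\,2^{\Sigma(-\eta)},$$

which is the claimed bound because $c\ge n^{-1/2}$. ∎

For unbiased inputs the formula can be evaluated without knowing anything else about the correlations.

**Corollary 2.1** *There is a constant $\alpha'>0$ such that the following holds for unbiased inputs of level $c\ge n^{-1/2}$.*

*(a) If $c\le\alpha'/\sqrt{\ln n}$, then $\log_2N\ge(1-O(c^{1/3}))\,n$. The mean Hamming distance from a uniformly random target to the nearest learnable one is $O(c^{2/5}n)$.*

*(b) If only $c\le\alpha'$, both bounds hold for the set of targets on which STDP gets at most $4ne^{-\alpha'/c^2}$ synapses wrong.*

**Proof:** Let $\lambda$ be the common ratio in Definition 2.1. Then $(I+D_\lambda)\mathbf 1=\mathbf 0$, so $(\frac12\mathbf 1,\lambda)$ has margin $\frac12$. For small $\alpha'$ we have $n/2\ge1/c$, and Lemma 2.1 applies. Use Lemma 2.3 with $\mathbf p=\frac12\mathbf 1$, $A=2D_\lambda$ and $\rho=14\kappa c$. Condition (3) then holds at every index that is not exceptional in Lemma 2.3(b). In case (a) the bound on the number of exceptions is less than 1. ∎

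In the two examples below, the shared spikes are synchronous and all other spikes are private. Then $K^-=0$, and $rK^+_{ij}$ is the rate of common spikes of inputs $i\neq j$.

**Example 1 (correlated groups):** Take a fixed number $\ell$ of equal groups. The members of group $k$ share a Poisson source of rate $g_kcr$, with fixed $g_k\in(0,1]$ and $n^{-1/2}\le c=o(1/\sqrt{\ln n})$. If $\mathbf p$ has mean $q_k$ on group $k$, then on that group

$$(D_\lambda\mathbf p)_i=g_kc\,(q_kn/\ell-p_i)-\Theta,\qquad\Theta=(\lambda-1)\|\mathbf p\|_1/a .$$

Margin $-\frac14$ forces $g_kq_k=\Theta\ell/(cn)+o(1)$ whenever $0<q_k<1$. Conversely, given $0<\theta<\max_kg_k$, set $p_i=\theta/g_k$ on the groups with $g_k>\theta$ and $p_i=0$ elsewhere. Choosing $\lambda$ so that $\Theta=c\theta(n/\ell-1)+\frac12$ gives margin $\frac12$. With $h=0$ outside $[0,1]$, Theorem 2.1 yields

$$\frac{\log_2N}{n}\to\max_\theta\frac1\ell\sum_{k=1}^\ell h(\theta/g_k).$$

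For two groups with $g_1=g_2=1$ the limit is 1. Yet if the target is constant on neither group, (3) requires the two groups to contain numbers of ones that differ by less than $1/c$. A random target is therefore learnable only with probability $O(1/(c\sqrt n))$, so the change of entries in Corollary 2.1 is necessary.

**Example 2 (biased inputs):** Let input $i$ copy each spike of one source of rate $cr$ independently with probability $g_i=\frac12+\frac i{2n}$. Then $K^+_{ij}=cg_ig_j$ for $i\neq j$. If a learnable target has $k$ ones, $w_i=1$ and $w_j=0$, then (3) gives $c(g_j-g_i)\sum_lg_lw_l<1$, and so $j-i<4n/(ck)$.

All ones therefore lie among the last $k+m$ positions, where $m=\lfloor4n/(ck)\rfloor$. Since $\binom{k+m}k=\sum_j\binom kj\binom mj\le e^{2\sqrt{km}}$, we obtain $N\le ne^{4\sqrt{n/c}}$. With bias, $\log_2N$ can thus be $o(n)$ as soon as $cn\to\infty$.

## 3 Unbiased inputs from which almost nothing can be learned

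The factor $\sqrt{\ln n}$ entered section 2 only through a sum of tail probabilities over the synapses, and one might expect it to be removable. It is not, even for the sharp correlations of Corollary 2.1 in [1], which vanish at time shifts larger than the synaptic delay.

**Theorem 3.1** *Assume that $\epsilon(s)=0$ for $s\le t_0$, where $t_0>0$. There is a constant $\beta$ such that for all $n\ge2$ and $c\in(0,1]$ there are unbiased inputs of level $c$ for which every learnable target differs from $\mathbf 0$ or from $\mathbf 1$ in at most $e^{\beta/c^2}\ln n$ entries, and*

$$\log_2N\le e^{\beta/c^2}(\ln n)^2 .$$

For $c\ge\sqrt{2\beta/\ln n}$ this gives $\log_2N\le\sqrt n(\ln n)^2$, although $\Sigma(\frac12)=n$. So the ranges of $c$ in Theorem 2.1 (for fixed $\eta$) and in Corollary 2.1(a) are optimal up to a constant factor.

We first prove a converse to Lemma 2.1: every matrix of bounded factorization norm can be written into the relative timing of spikes.

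**Lemma 3.1** *Under the assumption of Theorem 3.1, there are constants $\omega,\delta>0$ with the following property. For every $c\in(0,1]$ and every matrix $M$ with zero diagonal and $\gamma_2(M)\le6$, there are inputs of level $c$ with*

$$K^-=0,\qquad K^+=c\,\big(\omega(J-I)+\delta M\big).$$

**Proof:** By Grothendieck's inequality [18], every matrix with $\gamma_2\le\frac12$ is a convex combination of matrices $\mathbf x\mathbf y^T$ with $\mathbf x,\mathbf y\in\{\pm1\}^n$. So $M_{ij}=12\,E[x_iy_j]$ for random sign vectors $\mathbf x,\mathbf y$. After multiplying both by one independent random sign, we may assume that they have mean zero.

Let $\omega_\pm$ be the average of $e^{\pm t/\tau}$ over $t\in\{0,t_0/2,t_0\}$. The functions $1,e^{t/\tau},e^{-t/\tau}$ are linearly independent on these three points. Hence there is a constant $\delta_0>0$ such that, for all $x,y\in\{\pm1\}$, some perturbation $P_{x,y}$ of the uniform law on these points satisfies

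$$E\,e^{T/\tau}=\omega_++\delta_0x,\qquad E\,e^{-T/\tau}=\omega_-+\delta_0y .$$

Take a Poisson source of rate $cr$. For each of its events draw a fresh pair $(\mathbf x,\mathbf y)$. Every input $i$ then fires after a delay $T_i\sim P_{x_i,y_i}$, the delays being independent given $(\mathbf x,\mathbf y)$. Add independent private Poisson trains of rate $(1-c)r$. Each input is then Poisson of rate $r$, and the level is $c$.

For $i\ne j$, $C^0_{ij}$ is $c/r$ times the law of $T_j-T_i\in[-t_0,t_0]$. Since $\epsilon$ vanishes up to $t_0$, Eq. 2 gives $K^-_{ij}=0$ and

$$K^+_{ij}=c\,E\big[e^{T_i/\tau}e^{-T_j/\tau}\big]=c\,\big(\omega_+\omega_-+\delta_0^2M_{ij}/12\big).\qquad ∎$$

**Lemma 3.2** *For all $L\ge1$ and $n\ge2$ there is an $n\times n$ matrix $M$ with $\gamma_2(M)\le3$ and $M\mathbf 1=\mathbf 0$ that has the following property. If $\mathbf w\in\{0,1\}^n$ and $\theta\in\mathbb R$ satisfy*

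$$(M\mathbf w)_i\ge\theta-L\ \text{ when } w_i=1,\qquad(M\mathbf w)_i\le\theta+L\ \text{ when } w_i=0,\tag{4}$$

*then $\mathbf w$ differs from $\mathbf 0$ or from $\mathbf 1$ in at most $e^{O(L^2)}\ln n$ entries.*

The idea is that a block of about $1/(2q)$ binary weights cannot have density $q$. We add inputs that detect this rounding error in $O(L^2)$ blocks at once and feed it back with the opposite sign. The feedback is related to the matching pennies games of [6, 9]. Here it has to work for every density $q$ and every threshold $\theta$, with bounded factorization norm and zero row sums.

**Proof:** *Construction.* Put

$$d=\lceil576L^2\rceil,\qquad G=2^{d+2}L,\qquad m=\lceil9G\rceil,\qquad k_0=16m2^d\log_2n .$$

We prove the claim with the bound $k_0=e^{O(L^2)}\ln n$. If $n\le k_0$, take $M=0$.

Otherwise call $b$ a *scale* if it is a power of two with $1\le b\le n/(8d)$. For each scale reserve $d$ blocks $B_1,\dots,B_d$ of $b$ indices each. For each scale and each $\sigma\in\{\pm1\}^d$ reserve four sets $Y_\sigma^\pm,Z_\sigma^\pm$ of $m$ indices each. All these sets are disjoint. The blocks use at most $n/4$ indices, and so do the other sets. The set $R$ of remaining indices therefore has $|R|\ge n/2$.

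Write $w(X)=\sum_{j\in X}w_j$ and $q=w(R)/|R|$. At each scale, which we omit from the notation, define the following linear forms in $\mathbf w$:

$$x_k=w(B_k)-bq,\qquad t_\sigma=\frac1d\sum_k\sigma_kx_k,$$

$$y_\sigma=\frac{w(Y^+_\sigma)-w(Y^-_\sigma)}m,\qquad z_\sigma=\frac{w(Z^+_\sigma)-w(Z^-_\sigma)}m,\qquad f_k=-5L\sum_\sigma(8y_\sigma-z_\sigma)\sigma_k .$$

Define $M$ by

$$(M\mathbf w)_i=\begin{cases}0,&i\in R,\\ \pm\sqrt d\,(t_\sigma-y_\sigma),&i\in Y_\sigma^\pm,\\ \pm G\,(8y_\sigma-z_\sigma),&i\in Z_\sigma^\pm,\\ f_k,&i\in B_k.\end{cases}$$

All these forms vanish at $\mathbf 1$, so $M\mathbf 1=\mathbf 0$. We will use the identity

$$\sum_kf_kx_k=-5Ld\sum_\sigma(8y_\sigma-z_\sigma)\,t_\sigma.\tag{5}$$

*The norm.* Split the columns of $M$ into three parts. Each has $\gamma_2\le1$, so $\gamma_2(M)\le3$.

- On the blocks, give each column the unit vector of its block. The row vectors are then zero, or $\pm\sigma/\sqrt d$ in the coordinates of one scale.
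- The columns in $R$ are identical, with entries at most $b\sqrt d/|R|\le1$ in absolute value.
- On the sets $Y_\sigma^\pm$ and $Z_\sigma^\pm$, give each column $\pm1/m$ times the unit vector of its variable $y_\sigma$ or $z_\sigma$. In every row, the coefficients of these variables have Euclidean norm at most $\max\{\sqrt d,\ \sqrt{65}\,G,\ 5L\sqrt{65\cdot2^d}\}\le m$.

Condition (4) is invariant under $(\mathbf w,\theta)\mapsto(\mathbf 1-\mathbf w,-\theta)$. It therefore suffices to treat two cases.

*Case 1: $\theta>L$.* Now $w_i=1$ implies $(M\mathbf w)_i>0$. Hence $q=0$ and $x_k\ge0$.

If $y_\sigma>0$, then $Y^+_\sigma$ contains a one, so $t_\sigma>y_\sigma$. If $y_\sigma<0$, then similarly $t_\sigma<y_\sigma$. Thus $y_\sigma$ lies between 0 and $t_\sigma$. In the same way $z_\sigma$ lies between 0 and $8y_\sigma$. So the right side of (5) is at most 0.

But $x_k>0$ implies $f_k>0$, so all $x_k$ vanish. Then all $t_\sigma,y_\sigma,z_\sigma$ vanish as well. This gives $M\mathbf w=\mathbf 0$, and hence $\mathbf w=\mathbf 0$.

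*Case 2: $|\theta|\le L$ and $q\le\frac12$.* Now $(M\mathbf w)_i>2L$ forces $w_i=1$, and $(M\mathbf w)_i<-2L$ forces $w_i=0$. Let $[s]$ denote $s$ clipped to $[-1,1]$.

If $t_\sigma-y_\sigma>2L/\sqrt d$, then $\mathbf w$ is 1 on $Y^+_\sigma$ and 0 on $Y^-_\sigma$, so $y_\sigma=1=[t_\sigma]$. If $t_\sigma-y_\sigma<-2L/\sqrt d$, then $y_\sigma=-1=[t_\sigma]$. Otherwise $|y_\sigma-[t_\sigma]|\le|y_\sigma-t_\sigma|\le 2L/\sqrt d$. The same reasoning applies to $z_\sigma$, and we obtain

$$|y_\sigma-[t_\sigma]|\le\frac{2L}{\sqrt d}\le\frac1{12},\qquad|z_\sigma-[8y_\sigma]|\le\frac{2L}G=2^{-d-1}.\tag{6}$$

We claim that $T=\frac1d\sum_k|x_k|$ is less than $\frac13$ at every scale. Suppose that $T\ge\frac13$, and put $\phi_\sigma=8y_\sigma-[8y_\sigma]$.

If $\phi_\sigma\ne0$, then $|y_\sigma|>\frac18$, and by (6) $t_\sigma$ has the sign of $\phi_\sigma$. So $\phi_\sigma t_\sigma\ge0$ for all $\sigma$. For a $\sigma$ that matches the signs of the $x_k$ we have $t_\sigma=T$, hence $y_\sigma\ge\frac14$ and $\phi_\sigma\ge1$. Since always $|t_\sigma|\le T$, (6) gives

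$$\sum_\sigma(8y_\sigma-z_\sigma)\,t_\sigma\ge T-2^d\,2^{-d-1}T=T/2 .$$

By (5), $\sum_kf_kx_k\le-\frac52LdT$.

On the other hand, $f_k>2L$ forces $x_k=b(1-q)\ge0$, and $f_k<-2L$ forces $x_k=-bq\le0$. Hence $f_kx_k\ge-2L|x_k|$ for every $k$, and $\sum_kf_kx_k\ge-2LdT$. This contradiction proves the claim.

Because $w(B_k)$ is an integer, the claim excludes $bq\in[\frac13,\frac23]$ at every scale. The number $bq$ starts at $q\le\frac12$ and doubles from one scale to the next, so it stays below $\frac13$.

The largest scale exceeds $n/(16d)$, which gives $w(R)\le qn<6d$. The blocks of one scale contain at most $dT+dbq<d$ ones. In total $\|\mathbf w\|_1\le6d+(d+4m2^d)\log_2n\le k_0$. ∎

**Proof of Theorem 3.1:** Take $M$ from Lemma 3.2 with $L=3+1/(c\delta)$, and let $\Delta$ be its diagonal part. The matrix $P=(nI-J)/(n-1)$ is positive semidefinite with unit diagonal, so $\gamma_2(P)=1$. Therefore $M'=M-\Delta P$ has zero diagonal and $\gamma_2(M')\le6$. Also $M'\mathbf 1=\mathbf 0$, and $\|(M'-M)\mathbf w\|_\infty\le3$ for binary $\mathbf w$.

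Apply Lemma 3.1 to $M'$. Both $C^+$ and $C^-$ have constant row sums, so the inputs are unbiased. For any $\mathbf w$ and $\lambda$,

$$(D_\lambda\mathbf w)_i=c\delta\big((M'\mathbf w)_i-\theta\big)-c\omega w_i$$

with a number $\theta$ that does not depend on $i$. So (3) implies (4), and Lemma 3.2 gives the first claim because $L=O(1/c)$. At most $2(n+1)^k$ targets lie within distance $k$ of $\mathbf 0$ or $\mathbf 1$. This gives the second claim after $\beta$ is enlarged. ∎

## 4 Discussion

For a clamped linear Poisson neuron and correlation levels small compared with $1/\sqrt{\ln n}$, counting the learnable targets reduces to maximizing an entropy over fractional targets. In this range unbiased correlations cost only $o(1)$ bits per synapse, whatever their temporal structure. Unequal coupling to a common source can instead remove almost all of these bits at levels just above $1/n$.

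The collapse in section 3 is caused entirely by relative spike timing within one synaptic delay. In Lemma 3.1 every pair of inputs shares the same source events, and $M$ affects only their delays. With $M=0$ and $c\omega<1$, every nonzero target satisfies (3). Spike count correlations over long windows therefore cannot distinguish inputs that teach every nonzero target from inputs that teach almost none.

The collapse is a worst case statement about exact learning, and our constants make it relevant only for very large $n$. By Corollary 2.1(b), for small $c$ it disappears if a fraction $4e^{-\alpha'/c^2}$ of wrong synapses is tolerated. We do not know whether unbiased inputs with time-symmetric correlations of a small constant level always admit exponentially many exactly learnable targets. Our proofs also do not cover the integrate-and-fire neurons simulated in [1].

## References

[1] R. Legenstein and W. Maass. A criterion for the convergence of learning with spike timing dependent plasticity. *Advances in Neural Information Processing Systems*, 18:763–770, 2005.

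[2] R. Legenstein, C. Naeger, and W. Maass. What can a neuron learn with spike-timing-dependent plasticity? *Neural Computation*, 17:2337–2382, 2005.

[3] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 14:326–334, 1965.

[4] F. Tanaka and S. F. Edwards. Analytic theory of the ground state properties of a spin glass. I. *J. Phys. F*, 10:2769–2778, 1980.

[5] E. Gardner. Structure of metastable states in the Hopfield model. *J. Phys. A*, 19:L1047–L1052, 1986.

[6] Y. Azrieli and E. Shmaya. Lipschitz games. *Math. Oper. Res.*, 38:350–357, 2013.

[7] N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. arXiv:1708.01079, 2017.

[8] J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. *Int. Math. Res. Notices*, 2020(3):751–780, 2020.

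[9] I. Arieli and Y. Babichenko. Simple approximate equilibria in games with many players. arXiv:1701.07956, 2017.

[10] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[11] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62:626–633, 1967.

[12] D. Cai, X. Chen, W. Shu, H. Wang, and G. Zou. Revisit the partial coloring method: prefix Spencer and sampling. arXiv:2408.13756, 2024.

[13] E. Akbas and S. Sra. Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785, 2026.

[14] E. Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.

[15] K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.*, 24:857–866, 1996.

[16] S. Chatterjee and A. Dembo. Nonlinear large deviations. *Adv. Math.*, 299:396–450, 2016.

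[17] T. Austin. The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.*, 47:4002–4023, 2019.

[18] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 49:237–323, 2012.
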